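# A Sharp Phase-Angle Threshold for Power Allocation with Impedance Loads in AC Electric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a single bus, allocating AC power to inelastic demands admits a bi-criteria FPTAS as long as the phase spread $\phi$ stays away from $\pi$. We ask what replaces the angle $\pi$ in a network. We consider one generator, switchable constant-impedance loads, and line and load admittances lying in a sector of angle $\phi<\pi$. Limits may be placed on bus voltages and on the currents of the generator, the loads, and the lines that lie on no cycle. We show that the threshold is exactly $\pi/(c-1)$, where $c$ is the length of the longest cycle and $c=2$ for a tree. On every fixed network there is a $(1,1+\epsilon)$ bi-criteria FPTAS for each $\phi$ below the threshold. At or above it, there is no $(\alpha,\beta)$-approximation with $\alpha,\beta$ of polynomial length, unless P=NP. The algorithm remains polynomial when the network is part of the input, provided the treewidth is bounded and the margin below the threshold is at least inverse polynomial. If all lines may have capacities, the approximable topologies are exactly the trees. The main ingredient is a theorem on circuits: no bus voltage can vanish when $(c-1)\phi<\pi$, and this angle is sharp for every network with a cycle.

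**Keywords**—Algorithms, Smart Grid, Complex-Demand Knapsack Problem, Hardness Results, Zero-Free Regions.

## I. INTRODUCTION

A grid operator who cannot serve all customers must decide which ones to connect. Many appliances are either on or off, so this is a knapsack problem. In an AC system the quantities involved are complex numbers, and they can cancel. A tight limit on a quantity that can cancel behaves like an equation, and relaxing the limit by a constant factor does not make the equation easier to satisfy.

For a single bus this effect is well understood. The *complex-demand knapsack problem* (CKP) [18] has a bi-criteria FPTAS when the demands lie in a sector of angle $\pi-\delta$ [6]. Khonji, Chau and Elbassioni [13] showed that it has no bi-criteria approximation when the angle is arbitrarily close to $\pi$. They also introduced a networked problem (NKP) with impedance loads. By putting a capacity on the middle line of a Wheatstone bridge, they proved NKP inapproximable even for DC, and they suggested studying restricted topologies such as trees.

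The first of these hardness results depends on an angle, and the second on a cycle. In this paper we ask how the two interact. Suppose the Wheatstone obstruction is removed by leaving the lines on cycles uncapacitated, while all other currents and all voltages may still be limited. *How large a phase spread can a given network tolerate?*

The answer is $\pi/(c-1)$, where $c$ is the length of the longest cycle. Thus the threshold is $\pi$ for trees, $\pi/2$ for a triangle, and $\pi/3$ for $K_{2,r}$ with any $r\ge 2$. A ring and a complete graph on the same buses have the same threshold. For a fixed network and a fixed bound $\phi<\pi$ on the spread of the line and load admittances, our results are as follows, assuming P≠NP.

| Network | No capacities on lines in cycles | Capacities on any line |
|---|---|---|
| Tree | bi-criteria FPTAS | bi-criteria FPTAS |
| Longest cycle $c\ge3$ | bi-criteria FPTAS if $\phi<\frac{\pi}{c-1}$, inapproximable otherwise | inapproximable, even for $\phi=0$ |

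The lower right entry is a routine extension of the gadget in [13]. The main contribution is the threshold and the algorithm that attains it. The exponent of the running time depends only on the treewidth, so the algorithm covers, for example, trees of arbitrary size and depth.

Sec. II reviews related work and Sec. III defines the problems. Sec. IV proves the hardness results. Sec. V shows that voltages cannot vanish below the threshold, and Sec. VI uses this to obtain the algorithm. Sec. VII concludes.

## II. RELATED WORK

CKP was introduced by Yu and Chau [18], and its approximability was studied in [6], [13]. Later work on networks mostly concerns constant-power demands. In that model, [14] proves bi-criteria hardness for two-sided voltage limits on one line when demand phases are unrestricted, and for line capacities in cyclic networks. Under further assumptions there is a PTAS for radial networks [15]. We keep the impedance loads of [13], and our results make no claim about constant-power demands.

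The closest algorithms are those of Bienstock and Muñoz [2] for mixed-integer network problems of bounded treewidth, and of Dvijotham et al. [8] for optimal power flow on trees. Both apply to more general equations, but satisfy them only up to an additive error that scales with the data. Such an error gives no relative guarantee on the actual voltages and currents when the data span many orders of magnitude. Our guarantee is multiplicative, holds for the exact electrical state, and takes time polynomial in the bit length. By Theorem 4.1, bounded treewidth alone cannot give this.

Several classical ideas enter the proofs. Duffin [7] identified the Wheatstone bridge as the obstruction to fixed current directions in resistor networks. Cancelling two paths of different phase is the principle of bridged-T and twin-T null circuits [17], and our gadget is of this kind. Fialkow and Gerst [9] studied the zeros that RC networks can realize when the topology is free. The determinant of a network has no zeros when the admittances lie in an open half-plane [16, Thm. 6.2]. Theorem 5.1 gives the corresponding sector for the numerators of the voltages. It is similar in spirit to the bound of Kellogg and Stephens [12] on the eigenvalues of a nonnegative matrix in terms of its longest circuit. Zero-free sectors are used to bound sensitivities in [1], and our rounding argument follows the viewpoint of backward error analysis [11]. We are not aware of an earlier appearance of the threshold $\pi/(c-1)$, either for vanishing voltages or for approximability.

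## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Networked Model

A network is a connected simple graph $G=(N,E)$ of buses and lines, with a generator bus $s$ held at voltage $V_s=1$. The ground is a separate node $s_0\notin N$ with voltage $0$. Each line $(u,v)$ has an admittance $y_{uv}\ne0$. There is a set $\mathcal N$ of $n\ge1$ loads. Load $k$ has a bus $s_k$, an admittance $y_k\neq0$ and a utility $u_k\ge0$. As in the proof of [13, Thm. 5.1], serving a load connects its admittance between its bus and the ground. The problem is

$$\text{(NKP)}\qquad \max_{x\in\{0,1\}^n}\ u(x)\triangleq\sum_{k\in\mathcal N}u_kx_k$$

subject to

$$I_{uv}=y_{uv}(V_u-V_v),\qquad I_k=x_ky_kV_{s_k},\qquad I_0=\sum_{k\in\mathcal N} I_k, \tag{1}$$

$$\sum_{u:(u,v)\in E}I_{uv}=\sum_{k:s_k=v}I_k\quad\text{for all }v\in N\setminus\{s\}, \tag{2}$$

$$|I_e|\le C_e\quad\text{for all }e\in E\cup\mathcal N\cup\{0\}, \tag{3}$$

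$$V_v^{\min}\le|V_v|\le V_v^{\max}\quad\text{for all }v\in N. \tag{4}$$

Here $I_0$ is the generator current. All data have rational real and imaginary parts, upper limits may be infinite, and $L$ is the bit length of the input. The generator capacity and Constraint (4) are additions to the model of [13]. Our hardness proofs use neither.

We write $\mathrm{NKP_V}$ for the *voltage-limited* problem, in which $C_e=\infty$ for every line on a cycle of $G$. On trees, NKP and $\mathrm{NKP_V}$ coincide. On a single bus both contain CKP, with demands $\overline{y_k}$ and capacity $C_0$.

A *branch* is a line, a load (directed from $s_k$ to $s_0$), or the generator (directed from $s_0$ to $s$). Lines are directed arbitrarily. There are $\mu\triangleq|E|+n+1\ge|N|+1$ branches, and their currents are conserved at every node.

### B. Phase Spread and Critical Angle

An instance has *phase spread at most $\phi$* if all line and load admittances lie in one closed sector of angle $\phi$. We always assume $\phi<\pi$. A common rotation of the admittances changes no voltage and no current magnitude, so in proofs we take the arguments to lie in $[0,\phi]$.

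Let $c$ be the length of a longest cycle of $G$, with $c\triangleq2$ if $G$ is a tree. Cycles through the ground are not counted. The *critical angle* of $G$ is $\pi/(c-1)$.

### C. Approximation Algorithms

**Definition 3.1:** For $\alpha\in(0,1]$ and $\beta\ge1$, an $(\alpha,\beta)$-approximation is a polynomial-time algorithm that, on every feasible instance, returns $x$ with $u(x)\ge\alpha\cdot\mathrm{OPT}$ whose exact solution of (1)–(2) satisfies (3)–(4) *within a factor $\beta$*. This means that upper limits are multiplied by $\beta$ and lower limits are divided by $\beta$.

We say that $\alpha,\beta$ have *polynomial length* if $1/\alpha,\beta\le2^{q(n)}$ for a polynomial $q$. A *bi-criteria FPTAS* is a $(1,1+\epsilon)$-approximation with running time polynomial in $L$ and $1/\epsilon$.

### D. Two Classical Facts

The first fact is conservation of complex power. Let $Y_v\triangleq\sum_{k:s_k=v}x_ky_k$ and $S\subseteq N\setminus\{s\}$, and put $y_{uv}=0$ for non-adjacent buses. Multiplying (2) by $\overline{V_v}$ and summing over $v\in S$ gives

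$$\sum_{v\in S,\ u\in N\setminus S}y_{uv}V_u\overline{V_v}=\sum_{\{u,v\}\subseteq S}y_{uv}|V_u-V_v|^2+\sum_{v\in S}\Big(Y_v+\sum_{u\in N\setminus S}y_{uv}\Big)|V_v|^2. \tag{5}$$

All terms on the right lie in the sector $[0,\phi]$. So does their sum, which vanishes only if every term does. Taking $S=N\setminus\{s\}$ and $V_s=0$ shows that the homogeneous system has only the zero solution. Hence (1)–(2) has a unique solution for every $x$.

The second fact is Kirchhoff's forest formula, a case of the all-minors matrix-tree theorem [5]. Consider the multigraph of lines and served loads on $N\cup\{s_0\}$. By a *forest* we mean a spanning forest with exactly two trees, one containing $s$ and the other containing $s_0$. Its *weight* is the product of its admittances. Then

$$V_v=P_v/D, \tag{6}$$

where $D$ is the total weight of all forests, and $P_v$ is the total weight of those in which $v$ lies in the tree of $s$. The number $D$ is the determinant of the system, so $D\neq0$. Both $P_v$ and $D$ are *multi-affine*, that is, of degree at most one in each admittance.

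## IV. HARDNESS AT AND ABOVE THE CRITICAL ANGLE

In this section we show that every network with a cycle is hard at its critical angle. A signal sent the long way around the cycle can be made to arrive in opposite phase to one sent along a single line.

*Theorem 4.1:* Fix a network $G$ with longest cycle length $c\ge3$, and any generator bus. Unless P=NP, there is no $(\alpha,\beta)$-approximation for $\mathrm{NKP_V}$ on $G$ with phase spread at most $\pi/(c-1)$, where $\alpha,\beta$ have polynomial length.

The result holds even if the only limit is a capacity on the current of one load.

*Proof:* We reduce from the subset sum problem (SUBSUM), which asks whether some subset of the positive integers $a_1,\dots,a_m$ sums to a positive integer $B$. Put $T\triangleq B+\sum_k a_k$ and $p\triangleq c-1\geq 2$. We may assume that $1/\alpha=\beta=2^{q(n)}$.

Let $v_0v_1\cdots v_p$ be a longest cycle, where $v_0$ is a bus of the cycle nearest to $s$. Extend the union of this cycle and a shortest path from $s$ to $v_0$ to a connected spanning subgraph $G'$ with no other cycle. For an integer $M$ chosen below, compute $\omega$ with rational parts such that

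$$|\omega|\le1,\qquad 0\le\arg\omega\le\pi/p,\qquad|\omega-e^{\mathbf i\pi/p}|\le1/M.$$

The line $f\triangleq(v_0,v_p)$ gets admittance $\omega/(BM^{p-1})$. The other lines of $G'$ get admittance $1$, and the lines outside $G'$ get $M^{-p}$. The loads are:

- for each $k\le m$, a load of admittance $a_kM\omega$ at $v_1$;
- an auxiliary load of admittance $M\omega$ at each of $v_2,\dots,v_{p-1}$;
- a *target* load of admittance $1$ and capacity $C$ at $v_p$.

The target has utility $1$, and every other load has utility $\alpha/n$. The phase spread is at most $\pi/p$.

Consider an allocation that serves the target. Let $t\triangleq\sum_{k\le m}a_kx_k$. Let $\chi=1$ if all auxiliary loads are served, and $\chi=0$ otherwise. Merge the loads at $v_1$ into one branch of admittance $tM\omega$, and call the load branches at $v_1,\dots,v_{p-1}$ *large*. The number of forests now has a bound depending only on $G$, as do all constants below. Each forest has weight of magnitude at most $TM^{p-1}$.

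We first estimate $P_{v_p}$. Forests using a line outside $G'$ contribute $O(T/M)$. Any other contributing forest contains all lines of $G'$ off the cycle, and joins $v_0$ to $v_p$ in one of two ways.

- It uses the path $v_0v_1\cdots v_p$. Then it contains no load. There is one such forest, of weight $1$.
- It uses $f$. Using all $p-1$ large branches determines the forest and contributes $\omega^pt\chi/B$. Every other choice contributes $O(T/M)$.

Note that $\omega^p=-1+O(1/M)$.

Next we estimate $D$ when $t\chi=B$. Every forest made of all large branches and otherwise only unit branches has the same weight $B(M\omega)^{p-1}$. One such forest consists of the large branches, the target, and the lines of $G'$ off the cycle. Each remaining forest has weight $O(TM^{p-2})$.

Therefore, for an integer $K\ge1$ depending only on $G$,

$$\Big|P_{v_p}-\Big(1-\frac{t\chi}{B}\Big)\Big|\le\frac{KT}{M},\qquad|D|\le KTM^{p-1}, \tag{7}$$

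$$|D|\ge M^{p-1}\Big(1-\frac{KT}{M}\Big)\quad\text{if }t\chi=B. \tag{8}$$

Set $M\triangleq5\beta K^2T^3$ and $C\triangleq2KT/M^p$. The instance can be built in polynomial time.

Suppose the SUBSUM instance has a solution. Serve it together with the auxiliary loads and the target. By (7) and (8), the target current satisfies $|V_{v_p}|\le C$. Hence $\mathrm{OPT}\ge1$, and an $(\alpha,\beta)$-approximation must serve the target.

Conversely, suppose an allocation serves the target and has $t\chi\ne B$. Then (7) gives $|P_{v_p}|\ge1/B-KT/M\ge1/(2T)$, so

$$|V_{v_p}|\ge\frac{1}{2KT^2M^{p-1}}=\frac{5\beta KT}{2M^p}>\beta C.$$

Thus the algorithm's output solves the SUBSUM instance whenever a solution exists. ■

If lines on cycles may have capacities, the Wheatstone gadget of [13] can be embedded in the same way.

*Theorem 4.2:* Fix a network $G$ that is not a tree. Unless P=NP, there is no $(\alpha,\beta)$-approximation for NKP on $G$ with $\alpha,\beta$ of polynomial length, even if all admittances are positive real numbers.

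*Proof:* Keep $G'$, $T$ and $t$ as above. Give the $p-1$ lines of the path $v_2\cdots v_pv_0$ admittance $p-1$, the other lines of $G'$ admittance $1$, and the remaining lines admittance $\tau\le1$. Place loads of admittance $a_k$ and utility $\alpha/n$ at $v_1$, and a target of admittance $B$ and utility $1$ at $v_2$. The only limit is a capacity $C$ on $(v_1,v_2)$.

Suppose the target is served. Only forests separating $v_1$ from $v_2$ contribute to $P_{v_1}-P_{v_2}$. Within $G'$, those joining $v_1$ to $s$ contain the target and omit exactly one line of the path. Those joining $v_2$ to $s$ contain the whole path and the merged load at $v_1$. So, for an integer $K\ge1$ depending only on $G$,

$$\big|P_{v_1}-P_{v_2}-(p-1)^{p-1}(B-t)\big|\le K\tau T^2,\qquad1\le D\le KT^2.$$

Set $\tau\triangleq1/(3\beta K^2T^4)$ and $C\triangleq K\tau T^2$. The current on $(v_1,v_2)$ has magnitude at most $C$ if $t=B$, and at least $2/(3KT^2)>\beta C$ otherwise. We conclude as before. ■

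### Discussion

As in [13], these are weak NP-hardness results that use an exponentially small capacity.

Some violation of the limits is unavoidable even on one DC line. Take a line of admittance $1$ feeding loads $a_1,\dots,a_m$ and a target of admittance $1$, with utilities as above. Give the line capacity $(B+1)/(B+2)$ and the target capacity $1/(B+2)$. When the target is served, the two currents are $(t+1)/(t+2)$ and $1/(t+2)$, so feasibility forces $t=B$. Hence there is no $(\alpha,1)$-approximation unless P=NP.

## V. NONVANISHING OF VOLTAGES BELOW THE CRITICAL ANGLE

In this section we show that no arrangement of cycles and loads produces a cancellation at a smaller angle than the gadget of Theorem 4.1.

*Theorem 5.1:* If the phase spread is at most $\phi$ and $(c-1)\phi<\pi$, then $V_v\ne0$ for every bus $v$ and every allocation.

The theorem holds for arbitrary complex admittances in the sector, whatever their magnitudes.

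The angle is sharp for every network with a cycle. In the gadget of Theorem 4.1, take $m=a_1=B=1$ and $\omega=e^{\mathbf i\pi/p}$, serve all loads, and leave $y_f$ free. The same count of forests gives

$$P_{v_p}=\big(1+O(1/M)\big)+y_f(M\omega)^{p-1}\big(1+O(1/M)\big).$$

The argument of the root $y_f$ tends to $\pi/p$ as $M\to\infty$. So a voltage can be exactly zero in any sector wider than the critical angle.

The proof rests on a substitute for the maximum principle. It says that any bus can be reached from any other without the phase dropping by more than $\phi$ in one step.

*Lemma 5.2:* Let $N'\triangleq\{v\in N:V_v\ne0\}$. Suppose real numbers $\theta_v$, for $v\in N'$, satisfy $V_v=|V_v|e^{\mathbf i\theta_v}$, and $|\theta_u-\theta_v|<\pi$ on every line of $G[N']$. Then any $u,v\in N'$ are joined by a simple path in $G[N']$ whose length $\ell$ satisfies $\theta_u-\theta_v\le\ell\phi$.

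*Proof:* Form a digraph on $N'$ with an arc $a\to b$ whenever $(a,b)$ is a line and $\theta_a-\theta_b\le\phi$. It suffices to show that this digraph is strongly connected.

Otherwise $N'$ splits into nonempty sets $A$ and $A'$ with no arc from $A$ to $A'$. Every line from $a\in A$ to $b\in A'$ then has $\theta_a-\theta_b\in(\phi,\pi)$. Let $S$ be whichever of $A,A'$ does not contain $s$, and apply (5).

The right side lies in the sector $[0,\phi]$. It is nonzero, because some line of $G$ leaves $S$ and no voltage in $S$ vanishes. On the left side, only lines between $A$ and $A'$ give nonzero terms, so there is at least one such line.

If $S=A$, each such term has argument in $(-\pi,0)$, and so does their sum. If $S=A'$, each has argument in $(\phi,\pi+\phi)$, and so does their sum. Both open half-planes are disjoint from the sector $[0,\phi]$, a contradiction. ■

*Proof of Theorem 5.1:* For $\lambda\in[0,1]$, replace each admittance $y$ by $|y|e^{\mathbf i\lambda\arg y}$. The arguments stay in $[0,\phi]$, so the voltages $V_v(\lambda)$ are well defined and continuous. At $\lambda=0$ they are positive by (6). Suppose some voltage vanishes for some $\lambda$, and let $\lambda^*>0$ be the least such value.

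On $[0,\lambda^*)$ choose continuous phases $\theta_v(\lambda)$ with $\theta_v(0)=0$, and let

$$\Delta(\lambda)\triangleq\max_{(u,v)\in E}|\theta_u(\lambda)-\theta_v(\lambda)|.$$

Whenever $\Delta(\lambda)<\pi$, we can apply Lemma 5.2 to the ends of a line, in either order. The resulting path is the line itself or forms a cycle with it, so its length is at most $c-1$. Thus $\Delta(\lambda)<\pi$ implies $\Delta(\lambda)\le(c-1)\phi$. Since $\Delta$ is continuous, $\Delta(0)=0$ and $(c-1)\phi<\pi$, we get $\Delta\le(c-1)\phi$ throughout $[0,\lambda^*)$.

Now let $\lambda=\lambda^*$, and let $N'$ be the set of buses with nonzero voltage. Their phases extend continuously to $\lambda^*$, so Lemma 5.2 still applies. As $s\in N'\neq N$ and $G$ is connected, some bus $z\notin N'$ has a neighbor in $N'$. Since $V_z=0$, Eqn. (2) at $z$ reads

$$\sum_{u\in N':\,(u,z)\in E}y_{uz}V_u=0. \tag{9}$$

For distinct neighbors $u,v\in N'$ of $z$, the path given by Lemma 5.2 avoids $z$. It closes to a cycle through $z$, so its length is at most $c-2$. Hence the phases of these neighbors lie in an interval of length $(c-2)\phi$.

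The terms of (9) are therefore nonzero, with arguments in an interval of length $(c-1)\phi<\pi$. They cannot sum to zero, a contradiction. ■

It follows that every quantity limited in $\mathrm{NKP_V}$ is insensitive to small relative changes in the admittances.

*Corollary 5.3:* Suppose the phase spread is at most $\pi/(c-1)-\delta$, where $0<\delta\le1$. Fix an allocation, and replace each admittance $y_e$ by $y'_e$ with $|y'_e-y_e|\le\rho|y_e|$, where $\rho\le\delta/8$. Let $F$ be a bus voltage, a load current, the generator current, or the current of a line on no cycle. Then

$$e^{-12\mu\rho/\delta}\,|F(y)|\le|F(y')|\le e^{12\mu\rho/\delta}\,|F(y)|.$$

*Proof:* Let $\Omega$ be the set of admittance vectors $z$ with $|z_e-y_e|\le\frac\delta4|y_e|$ for all $e$. Since $\arcsin(\delta/4)<\delta/2$, Theorem 5.1 applies throughout $\Omega$.

We claim that on $\Omega$ the function $F$ is identically zero or nowhere zero. For voltages and load currents this is immediate. Let $(u,v)$ be a line on no cycle, and let $S\ni v$ be the set of buses that it separates from $s$. If no load in $S$ is served, then $I_{uv}=0$ by (2). Otherwise (5) gives

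$$I_{uv}\overline{V_v}=\sum_{\{a,b\}\subseteq S}z_{ab}|V_a-V_b|^2+\sum_{k:s_k\in S}x_kz_k|V_{s_k}|^2\ne0.$$

The same computation summed over all buses handles $I_0$.

Assume $F$ is nowhere zero. By (6), $F=Q/D$ with $Q$ multi-affine. Indeed, $P_{s_k}$ does not involve $y_k$, the difference $P_u-P_v$ does not involve $y_{uv}$, and $I_0$ is the sum of the load currents.

Move from $y$ to $y'$ one coordinate at a time. As a function of coordinate $e$, the polynomial $Q$ is constant or has one root $\zeta$, with $|\zeta-y_e|>\frac\delta4|y_e|$. In the latter case the step multiplies $Q$ by

$$1+\frac{y'_e-y_e}{y_e-\zeta}.$$

With $\kappa\triangleq4\rho/\delta\le\frac12$, this factor has magnitude in $[1-\kappa,1+\kappa]\subseteq[e^{-2\kappa},e^{\kappa}]$. The same holds for $D$, and there are at most $\mu$ steps. ■

## VI. APPROXIMATION BELOW THE CRITICAL ANGLE

In this section we give the algorithm that matches Theorem 4.1.

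*Theorem 6.1:* Fix $w\ge1$. For $\epsilon,\delta\in(0,1]$, there is a $(1,1+\epsilon)$-approximation for $\mathrm{NKP_V}$ on networks of treewidth at most $w$ with phase spread at most $\pi/(c-1)-\delta$. Its running time is $(L/(\epsilon\delta))^{2^{O(w)}}$.

The treewidth of $G$ is at most $c-1$ [3]. So the theorem covers every fixed network and every class of networks with bounded $c$. For $c=2$ it gives a bi-criteria FPTAS for the full problem NKP on all trees with phase spread at most $\pi-\delta$.

We first show that one can always solve a slightly perturbed network. This step needs only $\phi<\pi$ and allows capacities on all lines.

*Theorem 6.2:* Fix $w\geq1$. Given $\rho\in(0,1]$ and a feasible NKP instance of treewidth at most $w$ and phase spread less than $\pi$, one can find in time $(L/\rho)^{2^{O(w)}}$:

- an allocation $x$ with $u(x)\ge\mathrm{OPT}$;
- admittances $y'$ with $|y'_e-y_e|\le\rho|y_e|$ for all $e$;
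- an exact solution of (1)–(2) for $(x,y')$ that satisfies (3)–(4) within a factor $1+\rho$.

*Proof:* We guess voltage differences and net currents in floating point. We check them so that Kirchhoff's laws hold with small relative error on *every* cycle and *every* cut, and then repair the guesses along two spanning trees. Put $\gamma\triangleq\rho/5$ and $\eta\triangleq\gamma/(2\mu^2)$.

*Rounding.* By Cramer's rule there is $\Lambda=\mathrm{poly}(L)$ such that, for every allocation, each voltage difference and each signed sum of distinct branch currents is zero or has magnitude in $[2^{-\Lambda},2^\Lambda]$. If $2^j\le|z|<2^{j+1}$, round $z$ by truncating its real and imaginary parts toward zero, to multiples of $2^{j-\lceil\log_2(6/\eta)\rceil}$. Round $0$ to itself. This map is odd, fixes $1$, and has relative error at most $\eta/4$. On the above range its values lie in a set $\Gamma$ of size $O(\Lambda/\eta^2)$.

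Write $z\approx z'+z''$ if $|z-z'-z''|\le\eta(|z'|+|z''|)$. Rounding the three terms of an exact sum yields this relation.

Call $z$ an *approximate sum* of $z_1,\dots,z_\ell$ if $\ell=1$ and $z=z_1$, or if $z\approx z'+z''$ where $z',z''$ are approximate sums of the two parts of a partition of the list. Induction on $\ell\le\mu$ gives

$$\Big|z-\sum_iz_i\Big|\le\big((1+\eta)^{\ell-1}-1\big)\sum_i|z_i|\le\gamma\max_i|z_i|. \tag{10}$$

*Decomposition.* Compute a tree decomposition of $G$ of width at most $w$ [4], and add $s_0$ to every bag. For each branch, attach as a new leaf a copy of a bag containing its ends. Prune the other leaves, suppress vertices with one child, and duplicate bags as needed. This gives a rooted binary tree decomposition with bags $X_t$ of size at most $w+2$, whose leaves correspond bijectively to the branches.

Let $H$ be the graph on $N\cup\{s_0\}$ in which two nodes are adjacent if they share a bag. It is connected and chordal, and each of its triangles lies in a bag [10].

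*Labels.* A labeling consists of an allocation $x$ and the following elements of $\Gamma$:

- $U(u,v)=-U(v,u)$ for each edge of $H$;
- $\tilde I_e$ for each branch $e$;
- $J_t(S)$ for each tree vertex $t$ and each $S\subseteq X_t$.

For an arbitrary set $S$ of nodes, let $J_t(S)$ mean $J_t(S\cap X_t)$. Put $x_e\triangleq1$ for lines. A labeling is *valid* if:

(a) $U(s,s_0)=1$, and $U(u,v)\approx U(u,z)+U(z,v)$ for all distinct $u,z,v$ in a common bag.

(b) At the leaf $t$ of a branch $e=(u,v)$, we have $J_t(S)=(\mathbf 1_{u\in S}-\mathbf 1_{v\in S})\tilde I_e$. At a vertex $t$ with children $t_1,t_2$, we have $J_t(S)\approx J_{t_1}(S)+J_{t_2}(S)$ for all $S\subseteq X_t\cup X_{t_1}\cup X_{t_2}$. At the root, $J_t\equiv0$.

(c) For each line or load $e=(u,v)$, we have $|\tilde I_e-x_ey_eU(u,v)|\le\eta|x_ey_eU(u,v)|$.

(d) The currents $\tilde I_e$ and voltages $U(v,s_0)$ satisfy (3)–(4) within a factor $1+\eta$.

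Each tree vertex carries $2^{O(w)}$ labels, and each condition involves only a vertex and its children. The bags containing a given pair form a subtree, so consistency of $U$ is also a local condition. Dynamic programming therefore finds a valid labeling of maximum utility in time $|\Gamma|^{2^{O(w)}}\mathrm{poly}(L)$.

*The utility is at least OPT.* Take the exact state of an optimal allocation. Let $j_t(S)$ be the net current leaving $S$ through the branches whose leaves lie in the subtree of $t$. This is a sum of contributions from the nodes of $S$. For a node outside $X_t$, either all or none of its branches lie in that subtree, so its contribution is zero. Hence $j_t(S)=j_t(S\cap X_t)$. The numbers $V_u-V_v$, $I_e$ and $j_t(S)$ satisfy (a)–(d) with no error, so their roundings form a valid labeling.

*Repairing the voltages.* Now take any valid labeling. We claim that if $uv$ is an edge of $H$, then $U(u,v)$ is an approximate sum of the labels along any simple $u$–$v$ path in $H$.

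This is trivial for a path with one edge. For a longer path, take a shortest $u$–$v$ path in $H$ that uses only its nodes and avoids the edge $uv$. By chordality this has two edges. So some interior node $z$ of the original path is adjacent to both $u$ and $v$. The claim follows from (a) and induction on the two subpaths.

Take a *minimum* spanning tree of $H$ for the weights $|U(u,v)|$. Define $V'$ by $V'_{s_0}=0$ and $V'_u-V'_v=U(u,v)$ on tree edges. A non-tree edge has the largest weight on its fundamental cycle, so (10) gives

$$|V'_u-V'_v-U(u,v)|\le\gamma|U(u,v)|\quad\text{for every edge of }H. \tag{11}$$

*Repairing the currents.* Unserved loads have $\tilde I_e=0$ by (c), and we give them $I'_e=0$. In the multigraph of the remaining branches, take a *maximum* spanning tree for the weights $|\tilde I_e|$. Set $I'_e=\tilde I_e$ off the tree, and define $I'$ on the tree by conservation of current.

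Let $S$ be one side of the fundamental cut of a tree branch $e$. By (b), the root label $0$ is an approximate sum of the leaf labels for $S$. These are the signed values $\pm\tilde I$ on the cut and zero elsewhere. Their exact sum is $\pm(\tilde I_e-I'_e)$, and $e$ has the largest weight in the cut. So (10) gives

$$|I'_e-\tilde I_e|\le\gamma|\tilde I_e|\quad\text{for every branch}. \tag{12}$$

*The perturbed network.* For a line or served load $e=(u,v)$ with $U(u,v)\ne0$, define $y'_e\triangleq I'_e/(V'_u-V'_v)$. By (c), (11) and (12),

$$\Big|\frac{y'_e}{y_e}-1\Big|\le\frac{3\gamma+\gamma^2}{1-\gamma}\le4\gamma\le\rho.$$

If $U(u,v)=0$, then $I'_e$ and $V'_u-V'_v$ both vanish, and we keep $y'_e=y_e$. We also keep the admittances of unserved loads.

Dividing $V'$ and $I'$ by $V'_s$, which satisfies $|V'_s-1|\le\gamma$, gives an exact solution of (1)–(2) for $(x,y')$. By (d), (11) and (12), it meets the limits within a factor $(1+\gamma)^2/(1-\gamma)\le1+\rho$. ■

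*Proof of Theorem 6.1:* Apply Theorem 6.2 with $\rho\triangleq\epsilon\delta/(26\mu)$ and return $x$. The perturbed admittances have phase spread below $\pi$, so the state found there is the unique state for $(x,y')$. Corollary 5.3 applies to every quantity limited in $\mathrm{NKP_V}$. Hence the true state for $(x,y)$ meets all limits within a factor

$$(1+\rho)\,e^{12\mu\rho/\delta}\le e^{\epsilon/2}\le1+\epsilon.\qquad■$$

## VII. CONCLUSION AND FUTURE WORK

We showed that, unless P=NP, voltage-limited allocation of impedance loads on a fixed network with phase spread at most $\phi<\pi$ is bi-criteria approximable exactly when $(c-1)\phi<\pi$. When every line may have a capacity, the approximable networks are exactly the trees. For impedance loads, this answers the question on acyclic networks raised in [13]. Theorem 6.2 also shows that, on networks of bounded treewidth, both forms of hardness disappear if the admittances may be adjusted by a small relative tolerance.

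Two questions remain open. First, our threshold allows loads and limits at any bus. If their locations are prescribed, or if one specified line on a cycle has a capacity, the threshold can change. We do not know whether it is then always $0$ or $\pi/k$ for an integer $k$. Second, it would be useful to reduce the exponent $2^{O(w)}$ in the running time.
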